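\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\sharpP}{\ensuremath{\#\mathsf{P}}}
\newcommand{\Gap}{\ensuremath{\mathrm{Gap}_{\varepsilon}}}
\newcommand{\Bad}{\mathrm{Bad}}
\newcommand{\F}{\mathbb{F}}

\title{Stochastic Boolean Function Evaluation Is PSPACE-Hard to Approximate
within $n^{1-\varepsilon}$, Even with Unit Costs and the Uniform Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the variables of a formula must be paid for one at a time, one wants to
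learn its truth value at the least expected cost. Zong, Lehtonen and Rintanen
showed that computing this cost is \sharpP-hard and possible in polynomial
space. We prove that, for every fixed $0<\varepsilon<1/2$, it is
\PSPACE-complete to tell whether the cost is at most $n^{\varepsilon}$ or at
least $n^{1-\varepsilon}$, where $n$ is the number of variables. This holds
under the uniform distribution for CNF formulas with unit costs, for 3-CNF
formulas with costs $1$ and $n$, and for monotone circuits with unit costs.
For monotone formulas, the same hardness holds under quasi-polynomial-time
reductions. Since observing the variables in order of cost is within a factor
$n$ of optimal, the exponent is the best possible.
\end{abstract}

\section{Introduction}\label{sec:intro}

A diagnosis, an inspection or a database query often depends on a Boolean
condition whose inputs are costly to obtain. Choosing each observation in the
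light of the earlier ones, so as to settle the condition at the least expected
cost, is the \emph{Stochastic Boolean Function Evaluation} (SBFE) problem, also
called sequential testing~\cite{Unluyurt25}.

Zong, Lehtonen and Rintanen~\cite{ZLR26} recently gave an exact algorithm for
general formulas. They also proved that computing the optimal cost is
\sharpP-hard and that the decision problem is in \PSPACE. Their reduction uses
the uniform distribution and one exponentially expensive variable. Its
difficulty lies in counting models, and a nearly optimal strategy for its
instances is evident: postpone the expensive variable. One might therefore hope
that a SAT solver and a model counter suffice to get close to the optimum. We
show that they do not, unless $\mathsf{P}^{\sharpP}=\PSPACE$.

We make three contributions, all for the uniform distribution on $n$ variables.
First, we prove that distinguishing optimal cost at most $n^{\varepsilon}$ from
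optimal cost at least $n^{1-\varepsilon}$ is \PSPACE-complete for every fixed
$0<\varepsilon<1/2$. This holds for CNF formulas with unit costs, and for 3-CNF
formulas with costs $1$ and $n$. The lower bound of~\cite{ZLR26} thus rises
from \sharpP\ to \PSPACE, extends from exact computation to almost linear
approximation factors, and no longer needs unequal costs. It also follows that,
unless $\PSPACE=\mathsf{MA}$, nearly optimal strategies need not be computable
by small circuits, however much off-line time is spent on finding them.

Second, we prove the same gap for monotone circuits with unit costs, where
deciding when to stop is easy. For monotone formulas our reduction takes
quasi-polynomial time.

Finally, we observe that for unit costs a search of depth $d$ achieves the
factor $n/d$, which limits any further strengthening of these results.

Section~\ref{sec:related} discusses earlier work and
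Section~\ref{sec:problem} gives the definitions. The hardness results are
proved in Section~\ref{sec:complexity}, and the depth-limited search is
analyzed in Section~\ref{sec:algo}.

\section{Related Work}\label{sec:related}

\paragraph{Hardness of formula evaluation}
The closest work is~\cite{ZLR26}, whose \sharpP-hardness result also covers
monotone formulas. NP-hardness for CNF formulas follows from the fact that an
unsatisfiable formula needs no observations~\cite{GHJM06}. Allen et
al.~\cite{AHKU17} note that the same argument excludes every approximation
factor unless $\mathsf{P}=\mathsf{NP}$. It says nothing about algorithms that
may call a SAT solver, as the algorithm of~\cite{ZLR26} does, or about monotone
inputs. For monotone DNF formulas with unit costs and biased variables, Allen
et al.\ prove NP-hardness of approximation within a logarithmic factor.

\paragraph{Approximation algorithms}
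Observing the variables in order of increasing cost is within a factor $n$ of
optimal~\cite{KKM05,AHKU17}. Logarithmic factors are achievable when both a CNF
and a DNF of the function are supplied~\cite{KKM05,DHK14}. Strategies that may
occasionally give a wrong answer are studied in~\cite{BLT21}. Our results
concern strategies that are always correct.

\paragraph{Other adaptive problems}
Loff and Milovanov~\cite{LM25} prove that computing the exact worst-case
decision tree depth of a circuit is \PSPACE-hard. Golovin and
Krause~\cite{GK11} exclude almost linear factors for adaptive covering with
general objective functions, unless the polynomial hierarchy collapses. Condon
et al.~\cite{CFLS97} use probabilistic proof systems to show \PSPACE-hardness
of approximation for stochastic problems, and Ben Daniel~\cite{BD26} gives a
recent reduction from Shen's protocol. The obstacle to such a reduction for
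SBFE is that a strategy may inspect any of the random bits, in any order.

\paragraph{Origins of the techniques}
We start from the interactive proof for \PSPACE~\cite{LFKN92,Shamir92,Shen92}
and read its challenges from a random table, as in the Fiat--Shamir
transformation~\cite{FS86}. Excluding collisions and inversions in a hash chain
is a standard way of analyzing that transformation~\cite{BCS16}, and the
property of the protocol that we need is round-by-round
soundness~\cite{CCH19}. Using an unbalanced expander to make a small table act
like a large one goes back to Siegel~\cite{Siegel04}, and a similar compression
is used by Razborov~\cite{Razborov16}. Our removal of unequal costs uses the
binary pigeonhole formulas familiar from proof complexity.

\section{Problem Statement}\label{sec:problem}

We use the model of~\cite{ZLR26}, restricted to the uniform distribution. Lower
bounds for this case carry over to product distributions and Bayesian networks.
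We write $[n]=\{1,\dots,n\}$, and logarithms are binary. A formula or circuit
is \emph{monotone} if it has no negations. A partial valuation
\emph{determines} $\phi$ if all its total extensions give $\phi$ the same value.

\begin{definition}[Instance and optimal cost]
An instance consists of a formula or circuit $\phi$ over a set $X$ of $n$
variables and a positive integer cost $c(x)$ for each $x\in X$. A
\emph{strategy} observes variables one at a time, each chosen as a function of
the values seen so far, and may stop only when these values determine $\phi$.
It pays $c(x)$ for observing $x$. The least expected payment of a strategy on a
uniformly random valuation is denoted $\OPT$.
\end{definition}

A strategy is a decision tree for $\phi$. Unfolding a decision diagram into a
tree preserves its expected cost, so $\OPT$ is also the cost of an optimal
decision diagram.

\begin{definition}[Gap problem]
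For a constant $0<\varepsilon<1/2$, the promise problem \Gap\ is to distinguish
instances with $\OPT\le n^{\varepsilon}$ from instances with
$\OPT\ge n^{1-\varepsilon}$.
\end{definition}

\begin{example}
Let $\phi=(\neg x_1\vee y)\wedge(\neg x_2\vee\neg y)$, with
$c(x_1)=c(x_2)=1$ and $c(y)=10$. Observing $x_1$ and $x_2$, and then $y$ only
if they differ, costs $2+10/2=7$. When $x_1=x_2=1$, the strategy stops although
no clause has been falsified, because no value of $y$ satisfies both clauses.
The cheap strategies for our CNF instances stop for the same reason.
\end{example}

\section{Complexity}\label{sec:complexity}

Our main result is the following.

\begin{theorem}\label{th:main}
For every fixed $0<\varepsilon<1/2$, the problem \Gap\ under the uniform
distribution is \PSPACE-complete under deterministic polynomial-time many-one
reductions, both for
\begin{enumerate}
\item[(a)] 3-CNF formulas with costs in $\{1,n\}$, and for
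\item[(b)] CNF formulas with unit costs and $O_{\varepsilon}(\log n)$ literals
per clause.
\end{enumerate}
\end{theorem}

Membership is due to~\cite[Theorem~2]{ZLR26}: trying every next observation
gives a recursion of depth $n$ that runs in polynomial space. The same
recursion works for circuits.

For hardness, we reduce from the truth of a closed prenex quantified Boolean
formula $\Psi$ with a 3-CNF matrix. Let $m$ be its length. We construct a table
of variables whose values define a layered graph, in which paths represent runs
of an interactive proof for $\Psi$. If $\Psi$ is true, a few observations
reveal an accepting path with high probability. If it is false, even a much
larger number is unlikely to do so. We then write formulas that a strategy can
evaluate cheaply only in the first case.

\subsection{Tools}

We rely on three known results. The first is Shen's version of Shamir's
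protocol.

\begin{fact}[\cite{Shamir92,Shen92}]\label{f:ip}
For $\Psi$ and a field $\F$ with $2^s$ elements, there is a protocol with a
fixed number, at most $m^2$, of rounds. In each round the prover sends a
univariate polynomial over $\F$ of degree at most $m$ and receives a challenge
from $\F$. Acceptance is a predicate of the transcript computable in time
polynomial in $m$ and $s$.
\begin{enumerate}
\item If $\Psi$ is true, some prover is accepted whatever the challenges are.
\item If $\Psi$ is false, each partial transcript $\rho$ ending in a prover
message has a set $\Bad(\rho)\subseteq\F$ of size at most $m$, such that every
accepted transcript has a prefix $\rho$ followed by a challenge in
$\Bad(\rho)$.
\end{enumerate}
\end{fact}

Here $\Bad(\rho)$ is empty if the last message is the honest polynomial for
that round. Otherwise it is the set of points at which the two agree. A false
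claim that passes the check of a round can turn into a true claim only at such
a point.

\begin{fact}[\cite{GUV09}]\label{f:guv}
Fix $\alpha,\gamma\in(0,1)$. For all $m$ and $2\le K\le 2^m$ there is a map
$\Gamma_0:\{0,1\}^m\times[D]\to[M]$, computable in time $m^{O(1)}$, with
$D\le m^{O(1)}$ and $M\le D^2K^{1+\alpha}$, such that
$|\Gamma_0(U\times[D])|\ge(1-\gamma)D|U|$ whenever $|U|\le K$. The implied
constants depend only on $\alpha$ and $\gamma$.
\end{fact}

The third result is the quasi-linear form of the Cook--Levin theorem. A proof
by sorting networks appears in~\cite[Section~2.3.1]{vM06}.

\begin{fact}[\cite{GS89,Robson91}]\label{f:ram}
Fix a random-access Turing machine. Given $s\le R$, one can construct in time
$R^{O(1)}$ a 3-CNF formula $\psi(t,y)$, with $s$ input variables $t$ and
$R(\log R)^{O(1)}$ auxiliary variables $y$, such that $\psi(t,\cdot)$ is
satisfiable exactly when the machine accepts $t$ within $R$ steps.
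\end{fact}

\subsection{The Table}\label{sec:table}

\paragraph{Parameters}
Let $r=\lceil 7/\varepsilon\rceil$, $k=3r$ and $\gamma=1/(8k)$. Let $Q$ be the
least power of two with $Q\ge m^a$, for a constant $a$ discussed below, and put
\[
T=Q^r,\qquad N=Q^k=T^3 .
\]
Let $\F$ be the field with $N$ elements, which can be constructed in polynomial
time by exhaustive search. We call its elements \emph{names}. By cutting its
binary representation into $k$ pieces, we regard a name $\sigma$ as a tuple
$(\sigma^1,\dots,\sigma^k)\in[Q]^k$.

Throughout, $\mathrm{poly}(m)$ denotes a bound whose exponent may depend on
$\varepsilon$ but not on $a$. We choose $a$ so that $Q$ exceeds each of the
finitely many such bounds used below. We then assume that $m$ is sufficiently
large, padding $\Psi$ if needed. In particular, $\log N<m$.

Each instance that we build will satisfy $T\le n\le TQ^6$. Then
$n^{\varepsilon}\ge Q^7$, and so
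\begin{equation}\label{eq:gap}
Q^2\le n^{\varepsilon}
\qquad\text{and}\qquad
n^{1-\varepsilon}\le T/Q\le T/2 .
\end{equation}
It thus suffices to obtain $\OPT\le Q^2$ when $\Psi$ is true, and
$\OPT\ge T/2$ when it is false.

\paragraph{Plays}
A \emph{play} of length $i$ is a sequence
$(b_1,\sigma_1,\dots,b_i,\sigma_i)$ of alternating bits and names. We put
$\sigma_0=0$, and say that the play \emph{ends in} $\sigma_i$.

The bits first spell out the prover's messages of Fact~\ref{f:ip}, each of
length $(m+1)\log N$. The name after the last bit of a message is the challenge
to that message. The other names are not part of the transcript. After the last
round, the bits give the gate values of a circuit for the acceptance predicate.
This takes $L\le\mathrm{poly}(m)$ steps in total.

Let $V$ be the usual 3-CNF formula, over the binary representation of a play of
length $L$, stating that the gate values are correct and the output is $1$. A
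play of length $L$ is \emph{winning} if it satisfies $V$. Fact~\ref{f:ip} gives
two properties.
\begin{itemize}
\item[(P1)] If $\Psi$ is true, each $b_i$ can be chosen as a function of the
preceding play so that the result is winning, whatever the names are.
\item[(P2)] If $\Psi$ is false, there are sets $\Bad(w,b)$ of at most $m$
names, for plays $w$ and bits $b$, such that every winning play has an index
$i$ with
$\sigma_i\in\Bad((b_1,\sigma_1,\dots,b_{i-1},\sigma_{i-1}),b_i)$.
\end{itemize}
In (P2), the set is empty at steps that carry no challenge.

\paragraph{Positions and blocks}
A \emph{position} at \emph{level} $i\in[L]$ is a triple $u=(i,\sigma,b)$, where
$\sigma$ is a name and $b$ is a bit. Step $i$ of a play \emph{uses} the
position $(i,\sigma_{i-1},b_i)$.

Apply Fact~\ref{f:guv} with $\alpha=1/r$, the above $\gamma$, and $K=T+1$. This
gives $D\le\mathrm{poly}(m)$ and $M\le4D^2TQ$. The table consists of
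\emph{blocks} indexed by $[L]\times[M]$, the first coordinate being the level.
To $u=(i,\sigma,b)$ we assign the set of blocks
\[
\Gamma(u)=\{(i,\Gamma_0(\sigma b,j)) : j\in[D]\},
\]
where the string $\sigma b$ is padded to $m$ bits. Then $|\Gamma(u)|\le D$.
Different levels use different blocks, so
\begin{equation}\label{eq:exp}
\Bigl|\bigcup_{u\in U}\Gamma(u)\Bigr|\ge(1-\gamma)D|U|
\quad\text{for every set $U$ of at most $T+1$ positions.}
\end{equation}
Expansion of pairs implies that distinct strings have distinct neighborhoods
under $\Gamma_0$. Hence $M^D\ge2^m$. Since $\log M=O(\log m)$, we have
$\gamma D\ge2$ for large $m$.

\paragraph{Switches}
A block consists of $kQ$ \emph{switches}, indexed by $[k]\times[Q]$, and a
switch consists of $m$ variables. The table therefore has $LMkQm\le TQ^3$
variables.

A switch is \emph{on} if its variables, read as a binary number, have value at
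least $\theta$. This condition has a monotone formula of size $O(m)$. We take
$\theta\le2^m$ to be the largest integer with
\[
p:=(1-\theta2^{-m})^D\ge m/Q,
\]
which can be found by binary search. Changing $\theta$ by one changes this
expression by at most $D2^{-m}\le m/Q\le1/2$. Consequently $\theta\ge1$ and
$p\le2m/Q$.

A name $\sigma$ \emph{passes} a block if the switches
$(1,\sigma^1),\dots,(k,\sigma^k)$ of that block are all on. No name passes an
all-zero block. Given at least $(1-4\gamma)D$ independent uniform blocks, a
fixed name passes all of them with probability at most
\begin{equation}\label{eq:beta}
p^{k(1-4\gamma)}=p^{k-1/2}\le(2m)^kQ^{1/2-k}\le Q/N=:\beta .
\end{equation}

\paragraph{The graph of a table}
Let $t$ be a valuation of the table. The set $A_t(u)$ of names \emph{available}
at $u$ consists of those that pass every block in $\Gamma(u)$. It is a
Cartesian product of $k$ subsets of $[Q]$.

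The graph $G(t)$ has the vertices $(i,\sigma)$ for $0\le i\le L$ and
$\sigma\in\F$. For every position $u=(i,\sigma',b)$ and every
$\sigma\in A_t(u)$, it has an arc labeled $b$ from $(i-1,\sigma')$ to
$(i,\sigma)$. A play is \emph{live} in $t$ if it describes a path from $(0,0)$,
that is, if each $\sigma_i$ is available at the position used in step $i$.

\begin{definition}[Quiet table]
A valuation $t$ of the table is \emph{quiet} if no winning play is live in $t$,
the graph $G(t)$ has at most $TQ^2$ arcs, and each of its vertices has at most
one incoming arc.
\end{definition}

In a quiet table, a live play is determined by its length and the name in which
it ends. In particular, there are at most $1+TQ^2$ live plays.

\subsection{What a Strategy Can Find in the Table}

In both lemmas, $X$ is a set of $n\le TQ^6$ variables that includes the table.

\begin{lemma}\label{le:true}
Let the table variables cost $1$ and all others cost at most $n$. Suppose that
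$\phi$ has the same value on all valuations whose table has a live winning
play. If $\Psi$ is true, then $\OPT\le Q^2$.
\end{lemma}

\begin{proof}
We build a play step by step. In step $i$, choose $b_i$ by (P1), observe all
blocks in $\Gamma(u)$ for $u=(i,\sigma_{i-1},b_i)$, and let $\sigma_i$ be the
first available name. If all $L$ steps succeed, the play is winning and is live
in every extension of the observations. Thus $\phi$ is determined. If some step
finds no available name, observe all remaining variables.

No block at level $i$ is observed before step $i$. Each switch index $(j,q)$ is
therefore on in all blocks of $\Gamma(u)$ with probability at least $p$,
independently of the other indices. The step fails with probability at most
$k(1-p)^Q\le ke^{-m}$. The expected cost is at most
$LDkQm+Lke^{-m}n^2\le Q^2$.
\end{proof}

Next, consider any deterministic procedure that adaptively observes at most $T$
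variables of a uniformly random valuation of $X$. It need not determine any
formula. Let $t$ be the table part of the valuation. A block is \emph{touched}
once one of its variables has been observed. Let $t^*$ agree with $t$ on all
blocks touched during the run and be zero on all others. Note that $t^*$ is
consistent with the observations.

\begin{lemma}\label{le:false}
If $\Psi$ is false, then $t^*$ is quiet with probability at least $1-4/Q$.
\end{lemma}

\begin{proof}
Fix the variables outside the table. We measure time by the number of touched
blocks. The \emph{history} up to a given time lists the blocks touched so far,
in order and with their entire contents. It determines which block, if any, is
touched next. Hence, if we condition on a history and on the contents of any
further fixed set of blocks, the remaining blocks are still independent and
uniform.

\medskip\noindent\emph{Ripe positions.}
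Let $g=\lceil\gamma D\rceil+1$, so that $\gamma D+1\le g\le2\gamma D$. Let
$\tau_u$ be the first time at which $g$ blocks of $\Gamma(u)$ have been
touched, or $\infty$ if this never happens. Call $u$ \emph{ripe} if
$\tau_u<\infty$. In that case, let $F_u$ be the set of blocks of $\Gamma(u)$
that are still untouched at time $\tau_u$.

Every run has at most $T$ ripe positions. Otherwise, apply~\eqref{eq:exp} to
$T+1$ of them and count touched and untouched blocks separately. This gives
\[
(1-\gamma)D(T+1)\le T+(D-g)(T+1),
\]
contradicting $g-\gamma D\ge1$. In particular, $\sum_u\Pr[u\text{ is ripe}]\le T$.

By~\eqref{eq:exp}, we have $|\Gamma(u)|\ge(1-\gamma)D$, and
$|\Gamma(u')\setminus\Gamma(u)|\ge(1-2\gamma)D$ for $u'\ne u$. For distinct
ripe positions it follows that
\[
|F_u|\ge(1-4\gamma)D
\qquad\text{and}\qquad
|F_{u'}\setminus\Gamma(u)|\ge(1-4\gamma)D,
\]
so~\eqref{eq:beta} applies to both sets. Let $W(u,\sigma)$ be the event that
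$u$ is ripe and $\sigma\in A_t(u)$. It requires $\sigma$ to pass all blocks in
$F_u$. Conditioning on the history up to $\tau_u$ gives
$\Pr[W(u,\sigma)]\le\beta\Pr[u\text{ is ripe}]$, and therefore
\begin{equation}\label{eq:arcs}
\sum_{u,\sigma}\Pr[W(u,\sigma)]\le TN\beta=TQ .
\end{equation}
We now bound the probabilities of four events.

\medskip\noindent
\emph{$E_1$: the event $W(u,\sigma)$ holds for more than $TQ^2$ pairs.}
By~\eqref{eq:arcs} and Markov's inequality, $\Pr[E_1]\le1/Q$.

\medskip\noindent
\emph{$E_2$: some name is available in $t$ at two distinct ripe positions.}
Call the positions $u,u'$, with $\tau_u\le\tau_{u'}$. For fixed $u,u',\sigma$,
condition on the history up to $\tau_{u'}<\infty$ and on all blocks of
$\Gamma(u)$. This decides whether $\tau_u\le\tau_{u'}$ and whether
$\sigma\in A_t(u)$. It leaves the blocks of $F_{u'}\setminus\Gamma(u)$ uniform.
Thus
\[
\Pr[\tau_u\le\tau_{u'},\ W(u,\sigma),\ W(u',\sigma)]
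\le\beta\Pr[W(u,\sigma),\ u'\text{ is ripe}].
\]
Since every run has at most $T$ ripe positions, the sum of the right-hand side
over $u'$ is at most $\beta T\Pr[W(u,\sigma)]$. By~\eqref{eq:arcs},
$\Pr[E_2]\le\beta T^2Q=Q^2/T$.

\medskip\noindent
\emph{$E_3$: there are a ripe position $u$ at some level $i$ and a position
$u'=(i+1,\sigma,b)$ with $\tau_{u'}\le\tau_u$ and $\sigma\in A_t(u)$.}
The history up to $\tau_u$ determines at most $T$ candidates for $\sigma$. Each
passes all blocks of $F_u$ with probability at most $\beta$. Summing over $u$
gives $\Pr[E_3]\le T^2\beta=Q/T$.

\medskip
For the last event, let $u=(i,\sigma,b)$ be ripe. Consider the plays of length
$i-1$ that end in $\sigma$, are live in $t$, and use only positions $u'$ with
$\tau_{u'}\le\tau_u$. If there is one, let $w_u$ be the lexicographically first
and put $Z_u=\Bad(w_u,b)$. Otherwise put $Z_u=\emptyset$.

\medskip\noindent
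\emph{$E_4$: some ripe position $u$ has $A_t(u)\cap Z_u\ne\emptyset$.}
The set $Z_u$ has at most $m$ elements. It is determined by the history up to
$\tau_u$ together with all blocks at levels below that of $u$. Conditioning on
these leaves the blocks of $F_u$ uniform. Hence $\Pr[E_4]\le Tm\beta=mQ/T^2$.

\medskip
Each of the four probabilities is at most $1/Q$. Suppose that none of the
events occurs. If $\sigma\in A_{t^*}(u)$, then every block of $\Gamma(u)$ has
been touched, because no name passes an all-zero block. So $u$ is ripe and
$\sigma\in A_t(u)$. Since $E_1$ and $E_2$ fail, $G(t^*)$ has at most $TQ^2$
arcs and no vertex with two incoming arcs.

It remains to show that a play $(b_1,\sigma_1,\dots,b_L,\sigma_L)$ that is live
in $t^*$ is not winning. Let $u_1,\dots,u_L$ be the positions it uses. They are
ripe, and the play is live in $t$. Since $E_3$ fails,
$\tau_{u_1}<\dots<\tau_{u_L}$. The prefix of length $i-1$ is therefore one of
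the plays considered in the definition of $w_{u_i}$.

It is the only such play. Indeed, as $E_2$ fails, the name $\sigma_{i-1}$
determines the ripe position used in step $i-1$, and with it $b_{i-1}$ and
$\sigma_{i-2}$. Continuing backwards determines the whole prefix. Thus
$w_{u_i}$ equals this prefix. Since $E_4$ fails,
$\sigma_i\notin\Bad(w_{u_i},b_i)$ for every $i$. By (P2), the play is not
winning.
\end{proof}

\subsection{CNF Formulas}\label{sec:cnf}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Consider a random-access machine that enumerates the live plays of a table $t$
depth first, and accepts if none of them is winning. To extend a play by a bit,
it reads the at most $D$ blocks of the relevant position $u$, computes the $k$
factors of $A_t(u)$, and runs through their product. It needs
$Q\cdot\mathrm{poly}(m)$ steps per live play. It therefore accepts every quiet
table within $TQ^4$ steps.

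Apply Fact~\ref{f:ram} with $R=TQ^4$. The machine also receives $V$ and the
numerical parameters. We count those input bits as auxiliary variables and fix
them by unit clauses. There are fewer than $H:=TQ^5$ auxiliary variables. Add
fresh ones, each with its own unit clause, until there are exactly $H$. The
resulting 3-CNF formula $\psi(t,y_1,\dots,y_H)$ has two properties.
\begin{itemize}
\item[(S1)] If $t$ has a live winning play, then $\psi(t,\cdot)$ is
unsatisfiable.
\item[(S2)] If $t$ is quiet, then $\psi(t,\cdot)$ is satisfiable.
\end{itemize}
Take $\phi=\psi$, with cost $1$ for the table variables and cost $n$ for the
auxiliary ones. The construction takes polynomial time, and $T\le n\le TQ^6$.
If $\Psi$ is true, then (S1) and Lemma~\ref{le:true} give $\OPT\le Q^2$.

Let $\Psi$ be false. Cut any strategy off after $T$ observations and apply
Lemma~\ref{le:false}. Suppose that $t^*$ is quiet and that the strategy stops
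after paying less than $T$. Then it has observed no auxiliary variable. By
(S2), the observations extend to a satisfying valuation with table $t^*$. They
also extend to a valuation that violates an added unit clause. So $\phi$ is not
determined, a contradiction. The strategy therefore pays at least $T$ with
probability at least $1-4/Q\ge1/2$. Hence $\OPT\ge T/2$, and~\eqref{eq:gap}
completes the proof.
\end{proof}

With unit costs, we must protect the auxiliary variables in another way,
without adding many variables. We store each of them as the parity of $r$ bits
whose locations are hard to find.

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Keep the table, and replace $y_1,\dots,y_H$ by $rH$ \emph{tokens}. A token has
$\log H$ variables encoding an \emph{address} in $[H]$, and one more variable,
its \emph{label}. Here $H$ is a power of two. We have
\[
T\le n\le TQ^3+rH(\log H+1)\le TQ^6 .
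\]
The formula $\phi$ has two kinds of clauses.
\begin{enumerate}
\item For every address and every set of $r+1$ tokens, one clause says that
these tokens do not all have that address.
\item Let $C$ be a clause of $\psi$, and let $y_{h_1},\dots,y_{h_s}$ be its
distinct auxiliary variables, where $0\le s\le3$. Choose disjoint sets
$J_1,\dots,J_s$ of $r$ tokens each. Choose labels for these tokens such that
setting each $y_{h_j}$ to the parity of the labels in $J_j$ falsifies all
auxiliary literals of $C$. For every such choice, one clause says: if the
tokens in each $J_j$ have address $h_j$ and the chosen labels, then some table
literal of $C$ is true.
\end{enumerate}
Each clause has $O(r\log H)$ literals, and there are $H^{O(r)}$ clauses. The
construction thus takes polynomial time.

Since there are $rH$ tokens, the clauses of the first kind hold exactly when
every address has $r$ tokens. In that case, let $y_h$ be the parity of the
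labels at address $h$. The clauses of the second kind then hold exactly when
$\psi(t,y)$ does. By (S1), $\phi$ is false whenever the table has a live
winning play. If $\Psi$ is true, Lemma~\ref{le:true} gives $\OPT\le Q^2$.

Now consider a procedure that makes at most $T$ observations. A token is
\emph{touched} once one of its variables has been observed. Call the run
\emph{crowded} if $r$ touched tokens have the same address in the underlying
valuation. Fix the table, and reveal each token entirely when it is first
touched. Each revealed address is uniform and independent of the earlier ones,
so
\begin{equation}\label{eq:crowd}
\Pr[\text{the run is crowded}]\le T^rH^{1-r}=Q^{5-4r}\le1/Q .
\end{equation}
We claim that, whatever the truth value of $\Psi$,
\begin{equation}\label{eq:open}
\text{if $t^*$ is quiet and the run is not crowded, the observations do not
determine $\phi$.}
\end{equation}
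To see this, give the table the value $t^*$ and keep all touched tokens as they
are. By (S2), some $y$ satisfies $\psi(t^*,y)$. Every address has at most $r-1$
touched tokens. Distribute the untouched tokens so that every address has
exactly $r$ tokens. Each address $h$ receives at least one untouched token,
whose label we choose to make the parity equal to $y_h$. This extension
satisfies $\phi$. On the other hand, at least $rH-T\ge r+1$ tokens are
untouched, and giving $r+1$ of them the same address falsifies $\phi$. This
proves~\eqref{eq:open}.

If $\Psi$ is false, then Lemma~\ref{le:false}, \eqref{eq:crowd}
and~\eqref{eq:open} show that every strategy makes more than $T$ observations
with probability at least $1-5/Q\ge1/2$. Hence $\OPT\ge T/2$,
and~\eqref{eq:gap} applies.
\end{proof}

The restrictions in (a) and (b) cannot be combined. Suppose that the clauses
have at most $\ell$ literals and all costs are $1$. As long as $\phi$ is
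undetermined, observe all variables of a clause that can still be falsified
(compare~\cite{AHKU17}). Each attempt falsifies its clause with probability at
least $2^{-\ell}$, so $\OPT\le\ell2^{\ell}$. Thus $\OPT\ge n^{1-\varepsilon}$
requires $\ell=\Omega(\log n)$.

\subsection{Monotone Circuits and Formulas}

For a monotone $\phi$, one can test whether the observations determine it by
setting all unobserved variables to $0$ and then to $1$. The next theorem
therefore shows that the hardness does not come from satisfiability testing.

\begin{theorem}\label{th:mono}
Fix $0<\varepsilon<1/2$. With unit costs and the uniform distribution, \Gap\ is
\PSPACE-complete for monotone circuits under polynomial-time many-one
reductions. For monotone formulas, it is \PSPACE-hard under many-one reductions
that take time $2^{O(\log^2m)}$ on inputs of length $m$.
\end{theorem}

\begin{proof}
For a name $\sigma$ and a literal $\lambda$ of $V$, let
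$\mathrm{Path}_{\sigma,\lambda}(t)$ state that some live play of length $L$
ends in $\sigma$ and satisfies $\lambda$. The literal concerns the bit or the
name of a single step. So this is the statement that $(L,\sigma)$ is reachable
from $(0,0)$ in $G(t)$ after the arcs of that step that violate $\lambda$ have
been deleted. Define
\[
f(t)=\bigvee_{\sigma\in\F}\ \bigwedge_{C\in V}\ \bigvee_{\lambda\in C}
\mathrm{Path}_{\sigma,\lambda}(t),
\qquad
\phi=f(t)\vee\mathrm{Maj}(z_1,\dots,z_{2T+1}),
\]
where the $z_j$ are fresh variables and $\mathrm{Maj}$ is the majority
function. Then $T\le n\le TQ^6$.

The presence of an arc is a conjunction of switches, so it has a monotone
formula of polynomial size. Express reachability between two levels as a
disjunction over the vertices of the middle level, and recurse. This gives a
monotone formula of size $(2N)^{\lceil\log L\rceil}\mathrm{poly}(m)$.
Similarly, express a threshold function as a disjunction over the ways of
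dividing the threshold between the two halves of its inputs. This gives a
monotone formula of size $T^{O(\log T)}$ for majority. Hence a monotone formula
for $\phi$ can be written in time $2^{O(\log^2m)}$. Both recursions have only
polynomially many distinct subproblems, and sharing them gives a monotone
circuit in polynomial time.

A live winning play makes $f$ true. If $\Psi$ is true, Lemma~\ref{le:true}
therefore gives $\OPT\le Q^2$.

If $t$ is quiet, then $f(t)=0$. Indeed, at most one live play of length $L$
ends in any given $\sigma$. If the disjunct for $\sigma$ were true, this one
play would satisfy every clause of $V$, and would be winning.

Let $\Psi$ be false, and cut any strategy off after $T$ observations. Suppose
that $t^*$ is quiet. Extending the observations by $t^*$ and by zeros for the
unobserved $z_j$ makes $\phi$ false. Using ones for the unobserved $z_j$ makes
it true. So $\phi$ is not yet determined. By Lemma~\ref{le:false} this happens
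with probability at least $1/2$. Hence $\OPT\ge T/2$, and~\eqref{eq:gap}
applies.
\end{proof}

\subsection{Consequences}

\begin{corollary}\label{co:approx}
Fix $0<\delta<1$. For each class of instances in Theorem~\ref{th:main}, and for
monotone circuits with unit costs and the uniform distribution, it is
\PSPACE-hard to compute a number between $\OPT$ and $n^{1-\delta}\OPT$. In
particular, this is impossible in polynomial time with a \sharpP\ oracle unless
$\mathsf{P}^{\sharpP}=\PSPACE$. Deciding whether $\OPT$ is at most a given
number is \PSPACE-complete.
\end{corollary}

\begin{proof}
Take $\varepsilon=\delta/3$. The computed number is at most
$n^{1-2\varepsilon}$ if $\Psi$ is true, and at least $n^{1-\varepsilon}$ if
$\Psi$ is false. For the last statement, use the threshold $Q^2$.
\end{proof}

In the off-line setting of~\cite{ZLR26}, a strategy is computed once and used
many times. A long computation might then be acceptable if its result were
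compact. Say that a circuit \emph{implements} a strategy if it maps the
observations made so far to the next variable or to the instruction to stop.
Every decision diagram yields such a circuit with polynomial overhead.

\begin{corollary}\label{co:small}
Fix $0<\delta<1$. Suppose that, with unit costs and the uniform distribution,
every CNF formula has a strategy of expected cost at most $n^{1-\delta}\OPT$
that is implemented by a circuit of size polynomial in the size of the
instance. Then $\PSPACE=\mathsf{MA}$, and so the polynomial hierarchy collapses.
\end{corollary}

\begin{proof}
We give a Merlin--Arthur protocol for the truth of $\Psi$. Build the instance
of Theorem~\ref{th:main}(b) with $\varepsilon=\delta/2$. Merlin sends a
circuit. Arthur draws a uniform valuation and follows the circuit for at most
$T$ observations, stopping at any invalid instruction. He accepts if the run is
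crowded or $t^*$ is not quiet. This test takes polynomial time: $G(t^*)$ has
polynomial size, and if its in-degrees are at most one, there are at most $N$
live plays of length $L$ to check.

If $\Psi$ is false, Lemma~\ref{le:false} and~\eqref{eq:crowd} bound the
acceptance probability by $5/Q$ for every circuit. If $\Psi$ is true, Merlin
can send a strategy of expected cost at most
$n^{1-\delta}n^{\varepsilon}=n^{1-\varepsilon}\le T/Q$. By Markov's inequality,
it determines $\phi$ within $T$ observations with probability at least $1-1/Q$.
Whenever it does, Arthur accepts by~\eqref{eq:open}.
\end{proof}

\section{Algorithm for Slightly Sublinear Factors}\label{sec:algo}

We finally ask whether hardness could extend to factors $n^{1-o(1)}$.
Algorithm~\ref{alg:limited} is the usual exhaustive recursion for unit costs,
cut off at a given depth. At that depth it pays for all remaining variables.

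\begin{algorithm}[ht]
\caption{Depth-Limited Search for Unit Costs}\label{alg:limited}
\begin{algorithmic}[1]
\Function{Limited}{$B,j$}
  \Comment{$B$: partial valuation, $j$: remaining depth}
  \If{$B$ determines $\phi$} \Return $0$ \EndIf \label{li:test}
  \If{$j=0$} \Return $n-|B|$ \EndIf
  \State \Return $1+\min_{x\text{ unobserved}}\ \frac12\sum_{b\in\{0,1\}}
     \textsc{Limited}(B\cup\{x=b\},j-1)$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Correctness]\label{th:algo}
For unit costs, the uniform distribution and an integer $1\le d\le n$, the call
$\textsc{Limited}(\emptyset,d)$ returns a number between $\OPT$ and
$(n/d)\OPT$. With a SAT oracle, its running time is $(2n)^d$ times a polynomial
in the input size. No oracle is needed for monotone circuits.
\end{theorem}

\begin{proof}
Consider the strategies that stop as soon as $\phi$ is determined during their
first $d$ observations, and otherwise observe every variable. By induction on
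$j$, the algorithm returns the least expected cost of such a strategy, which is
at least $\OPT$.

Convert an optimal strategy into this form. On a valuation where it made at
most $d$ observations, its cost does not increase. On any other valuation, its
cost was greater than $d$ and is now at most $n$. This proves the upper bound.

There are $O((2n)^d)$ calls. Line~\ref{li:test} takes two satisfiability tests,
or two evaluations if $\phi$ is monotone.
\end{proof}

For an efficiently computable $d=n^{o(1)}$, we have $(2n)^d=2^{n^{o(1)}}$. If
the factor $n/d$ were \PSPACE-hard under polynomial-time reductions for these
monotone circuit instances, every problem in \PSPACE\ could thus be solved in
subexponential time. For CNF formulas, the same conclusion holds with a SAT
oracle.

\section{Conclusion}

We have shown that approximating the optimal cost of evaluating a formula
within $n^{1-\varepsilon}$ is \PSPACE-hard, already for CNF formulas with unit
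costs and the uniform distribution. The polynomial-space upper bound of Zong,
Lehtonen and Rintanen is therefore tight even for very coarse approximation.
The same holds for 3-CNF formulas with two cost values and for monotone
circuits with unit costs. For monotone formulas we have obtained only a
quasi-polynomial-time reduction, and our results do not cover monotone CNF or
DNF formulas.

\begin{thebibliography}{99}\small

\bibitem{AHKU17}
S.~R. Allen, L.~Hellerstein, D.~Kletenik, and T.~\"Unl\"uyurt.
Evaluation of DNF formulas. arXiv:1310.3673, 2013.

\bibitem{BD26}
S.~Ben Daniel.
The complexity of causal distance between randomized computations.
arXiv:2612.12708, 2026.

\bibitem{BCS16}
E.~Ben-Sasson, A.~Chiesa, and N.~Spooner.
Interactive oracle proofs. In \emph{TCC 2016-B}, 2016.

\bibitem{BLT21}
G.~Blanc, J.~Lange, and L.-Y. Tan.
Query strategies for priced information, revisited. In \emph{SODA}, 2021.

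\bibitem{CCH19}
R.~Canetti, Y.~Chen, J.~Holmgren, A.~Lombardi, G.~N. Rothblum, R.~D. Rothblum,
and D.~Wichs.
Fiat--Shamir: from practice to theory. In \emph{STOC}, 2019.

\bibitem{CFLS97}
A.~Condon, J.~Feigenbaum, C.~Lund, and P.~Shor.
Random debaters and the hardness of approximating stochastic functions.
\emph{SIAM Journal on Computing}, 26(2), 1997.

\bibitem{DHK14}
A.~Deshpande, L.~Hellerstein, and D.~Kletenik.
Approximation algorithms for stochastic Boolean function evaluation and
stochastic submodular set cover. In \emph{SODA}, 2014.

\bibitem{FS86}
A.~Fiat and A.~Shamir.
How to prove yourself: practical solutions to identification and signature
problems. In \emph{CRYPTO}, 1986.

\bibitem{GK11}
D.~Golovin and A.~Krause.
Adaptive submodularity: theory and applications in active learning and
stochastic optimization.
\emph{Journal of Artificial Intelligence Research}, 42, 2011.

\bibitem{GHJM06}
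R.~Greiner, R.~Hayward, M.~Jankowska, and M.~Molloy.
Finding optimal satisficing strategies for and-or trees.
\emph{Artificial Intelligence}, 170(1), 2006.

\bibitem{GS89}
Y.~Gurevich and S.~Shelah.
Nearly linear time. In \emph{Logic at Botik}, 1989.

\bibitem{GUV09}
V.~Guruswami, C.~Umans, and S.~Vadhan.
Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes.
\emph{Journal of the ACM}, 56(4), 2009.

\bibitem{KKM05}
H.~Kaplan, E.~Kushilevitz, and Y.~Mansour.
Learning with attribute costs. In \emph{STOC}, 2005.

\bibitem{LM25}
B.~Loff and A.~Milovanov.
The hardness of decision tree complexity. In \emph{STACS}, 2025.

\bibitem{LFKN92}
C.~Lund, L.~Fortnow, H.~Karloff, and N.~Nisan.
Algebraic methods for interactive proof systems.
\emph{Journal of the ACM}, 39(4), 1992.

\bibitem{vM06}
D.~van Melkebeek.
A survey of lower bounds for satisfiability and related problems.
\emph{Foundations and Trends in Theoretical Computer Science}, 2(3), 2006.

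\bibitem{Razborov16}
A.~Razborov.
A new kind of tradeoffs in propositional proof complexity.
\emph{Journal of the ACM}, 63(2), 2016.

\bibitem{Robson91}
J.~M. Robson.
An $O(T\log T)$ reduction from RAM computations to satisfiability.
\emph{Theoretical Computer Science}, 82(1), 1991.

\bibitem{Shamir92}
A.~Shamir.
IP = PSPACE. \emph{Journal of the ACM}, 39(4), 1992.

\bibitem{Shen92}
A.~Shen.
IP = PSPACE: simplified proof. \emph{Journal of the ACM}, 39(4), 1992.

\bibitem{Siegel04}
A.~Siegel.
On universal classes of extremely random constant-time hash functions.
\emph{SIAM Journal on Computing}, 33(3), 2004.

\bibitem{Unluyurt25}
T.~\"Unl\"uyurt.
Sequential testing problem: a follow-up review. arXiv:2511.15742, 2025.

\bibitem{ZLR26}
X.~Zong, T.~Lehtonen, and J.~Rintanen.
Cost-optimal decision diagrams for stochastic Boolean function evaluation.
arXiv:2606.24672, 2026.

\end{thebibliography}

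\end{document}
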